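# A SHORT PROOF OF SIMULTANEOUS SHARP MINIMAXITY FOR A FUNCTION AND ITS DERIVATIVES

Claude

*Autonomous unpublished manuscript*

For a periodic signal in Gaussian white noise, a short and self-contained proof is given of Efromovich's theorem: over each Sobolev class of order $\alpha\ge2$, the Efromovich–Pinsker estimate and its derivatives of orders $k<\alpha$ are asymptotically sharp minimax under integrated squared error. The data-driven weights are handled by multiplying two elementary pointwise inequalities. Over the same classes, a linear estimate that is sharp for one derivative is shown to miss even the optimal rate for all lower ones.

*Key words and phrases.* Adaptation, blockwise shrinkage, oracle inequality, Pinsker constant, linear estimates.

## 1. Introduction.

When a curve has been estimated, it is natural to estimate its slope and curvature by differentiating the result. Efromovich (1998) discovered that, for a suitable nonlinear estimate, this loses nothing asymptotically, not even in the constant. The aim of this note is a simpler proof of that theorem.

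The observation is
$$dY_n(t)=f(t)\,dt+n^{-1/2}\,dW(t),\qquad 0\le t\le1,$$
where $W$ is a standard Brownian motion. Let $\varphi_0=1$, $\varphi_{2j-1}(t)=\sqrt2\sin(2\pi jt)$ and $\varphi_{2j}(t)=\sqrt2\cos(2\pi jt)$, and write $f=\sum\theta_j\varphi_j$. Observing $Y_n$ amounts to observing $\hat\theta_j=\int\varphi_j\,dY_n=\theta_j+n^{-1/2}\xi_j$, with independent standard normal $\xi_j$. The derivatives $\varphi_j^{(k)}$, $j\ge1$, are orthogonal with squared norms $\omega_j^{2k}$, where $\omega_j=2\pi\lceil j/2\rceil$. For $\alpha\ge2$ and $0<Q<\infty$, consider the Sobolev class
$$W_2^\alpha Q=\Big\{f:\ \sum_{j\ge1}\omega_j^{2\alpha}\theta_j^2\le Q\Big\}.$$
For integer $\alpha$ it consists of the periodic functions with $\int_0^1[f^{(\alpha)}]^2\le Q$. The maximal risk of an estimate $g$ of $f^{(k)}$, $0\le k<\alpha$, is
$$R_k(g)=\sup_{f\in W_2^\alpha Q}E_f\int_0^1\big(g(t)-f^{(k)}(t)\big)^2dt .$$

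Pinsker (1980), for $k=0$, and Tsybakov (1997) showed that the minimax risk is asymptotic to $\rho_{n,k}=P(\alpha,Q,k)\,n^{-2\beta/(2\alpha+1)}$, where $\beta=\alpha-k$ and
$$P(\alpha,Q,k)=\frac1{2k+1}\Big[\frac{\beta}{\pi(\alpha+k+1)}\Big]^{2\beta/(2\alpha+1)}\big[Q(2\alpha+1)\big]^{(2k+1)/(2\alpha+1)} .$$
This risk is attained by multiplying $\hat\theta_j$ by the weight $\ell(\omega_j/\Omega)$, where
$$\ell(x)=(1-x^\beta)_+,\qquad \Omega^{2\alpha+1}=\pi nQ(\alpha+k+1)(2\alpha+1)/\beta .\tag{1.1}$$
We use only the notation from these results. With $V=\Omega^{2k+1}/(\pi n)$, we have
$$Q\Omega^{-2\beta}=V\int_0^1x^{2k}\ell(1-\ell)\,dx,\qquad \rho_{n,k}=V\int_0^1x^{2k}\ell\,dx,\tag{1.2}$$
because the two integrals equal $\beta/[(\alpha+k+1)(2\alpha+1)]$ and $\beta/[(\alpha+k+1)(2k+1)]$.

The weights (1.1) change with $k$, whereas Efromovich (1998) showed that the estimate of Efromovich and Pinsker (1984) serves all $k$ at once. His argument passes from Tsybakov's theorem through three auxiliary estimates. Its hardest step, that the data-driven weights mimic the ideal ones, is left to the reader as an extension of the 1984 proof. Later oracle inequalities supply this step; see Efromovich (2004) and Lemma 2.1 of Efromovich (2008). That lemma is finer than the theorem requires: it involves auxiliary parameters, several regimes for the size of the signal in a block, and a precise chi-square large deviation term. Cavalier and Tsybakov (2002) obtain sharp adaptation in inverse problems for a different estimate, the penalized blockwise Stein rule.

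In Section 2 the hard step is reduced to the two pointwise inequalities (2.3). They hold for every signal, so no regimes arise, and one variance and one Chernoff bound finish the step. The Pinsker constant then comes from a single Riemann sum. Section 3 strengthens the companion result of Efromovich (1998) on linear estimates.

## 2. Sharpness of the data-driven estimate.

Divide the positive integers into the blocks $B_s=\{(s-1)s+1,\dots,s(s+1)\}$ of length $2s$. Put $\gamma_s=1/\ln(s+3)$ and $S=n^{1/10}\ln n$. The estimate is
$$\hat f_n=\hat\theta_0+\sum_{1\le s\le S}\hat\Lambda_s\sum_{j\in B_s}\hat\theta_j\varphi_j,$$
where, with $I(\cdot)$ denoting an indicator,
$$\hat\Lambda_s=\frac{\hat\Theta_s}{\hat\Theta_s+n^{-1}}\,I(\hat\Theta_s>\gamma_s/n),\qquad \hat\Theta_s=\frac1{2s}\sum_{j\in B_s}(\hat\theta_j^2-n^{-1}).$$

**THEOREM 2.1** [Efromovich (1998)]. *Let $\alpha\ge2$ and $0<Q<\infty$. For every integer $0\le k<\alpha$, as $n\to\infty$,*
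$$R_k(\hat f_n^{(k)})=(1+o(1))\inf_gR_k(g)=P(\alpha,Q,k)\,n^{-2(\alpha-k)/(2\alpha+1)}(1+o(1)),\tag{2.1}$$
*where the infimum is over all estimates of $f^{(k)}$.*

As in the work of Efromovich and Pinsker, we compare $\hat\Lambda_s$ with the ideal weight
$$\Lambda_s=\frac{\Theta_s}{\Theta_s+n^{-1}},\qquad \Theta_s=\frac1{2s}\sum_{j\in B_s}\theta_j^2 ;$$
see also Section 8 of Efromovich (2008). The comparison needs some care. An error of order $1/n$ per block, as in the James–Stein oracle inequality, would accumulate to order $S^{4k+1}/n$, which exceeds $\rho_{n,k}$ when $\alpha\ge5$.

The idea is to multiply both weights by the empirical energy $U=1+n\hat\Theta_s$. Then $\hat\Lambda_sU$ is the hard thresholding of the scalar $U-1=\Lambda_sU+Z$, where $Z=U/EU-1$. We regard $\Lambda_sU$ as the signal and $Z$ as the noise. The usual deterministic reasoning about hard thresholding [as in Donoho, Johnstone, Kerkyacharian and Picard (1996)] applies even though this signal is random. The gain is that $Z$, being a relative error, is small uniformly in $f$.

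**PROOF OF THEOREM 2.1.** We repeatedly use the identity
$$\lambda^2+(1-\lambda)^2v=\frac v{1+v}+(1+v)\Big(\lambda-\frac v{1+v}\Big)^2,\qquad v\ge0,\ \lambda\in\mathbb R.\tag{2.2}$$

*Step 1. One block.* Fix $s$, drop it from subscripts, and let $\|\cdot\|$ be the Euclidean norm on $B_s$. Then $U=n\|\hat\theta\|^2/(2s)$ has mean $1+n\Theta=1/(1-\Lambda)$, and
$$Z=U-1-\Lambda U,\qquad \hat\Lambda U=(U-1)\,I(U-1>\gamma).$$
We claim that
$$|\hat\Lambda-\Lambda|\,U\le\gamma+|Z|,\qquad\quad |\hat\Lambda-\Lambda|\le\Lambda+I(Z>\gamma/2).\tag{2.3}$$
The left side of the first inequality equals $|Z|$ if $U-1>\gamma$, and otherwise it equals $\Lambda U=U-1-Z\le\gamma-Z$. The second is clear if $\hat\Lambda\le2\Lambda$. If $\hat\Lambda>2\Lambda$, then $U-1>\gamma$ and $Z=(\hat\Lambda-\Lambda)U>\hat\Lambda U/2>\gamma/2$, and the inequality holds because both weights lie in $[0,1]$.

Next, for every $f$,
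$$EZ^2\le1/s,\qquad P(Z>\gamma/2)\le e^{-s\gamma^2/24}.\tag{2.4}$$
Indeed, $\operatorname{Var}(n\hat\theta_j^2)=2+4n\theta_j^2$ gives $EZ^2=(1+2n\Theta)/[s(1+n\Theta)^2]$. For the tail, write $2s(1+Z)=\sum_{j\in B_s}X_j^2$, where the $X_j=[n(1-\Lambda)]^{1/2}\hat\theta_j$ are independent normal variables with variance $\sigma^2=1-\Lambda\le1$. For $0<h<1$, the bound $-\ln(1-x)\le x/(1-x)$ yields
$$Ee^{hX_j^2/2}=(1-h\sigma^2)^{-1/2}\exp\frac{h(EX_j)^2}{2(1-h\sigma^2)}\le\exp\frac{h\,E(X_j^2)}{2(1-h)} .$$
Since $\sum E(X_j^2)=2s$, it follows that $Ee^{hsZ}\le e^{sh^2/(1-h)}$. Markov's inequality with $h=\gamma/4\le1/4$ bounds the tail by $e^{s\gamma^2/12-s\gamma^2/8}$, which proves (2.4).

Multiply the two inequalities (2.3) and apply the Cauchy–Schwarz inequality and (2.4):
$$\frac n{2s}E\|(\hat\Lambda-\Lambda)\hat\theta\|^2=E\{(\hat\Lambda-\Lambda)^2U\}\le(\gamma+s^{-1/2})\big(\Lambda+e^{-s\gamma^2/48}\big).$$
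Also $\frac n{2s}E\|\Lambda\hat\theta-\theta\|^2=\Lambda^2+(1-\Lambda)^2n\Theta=\Lambda$ by (2.2). The triangle inequality in $L_2$ now gives
$$E\|\hat\Lambda\hat\theta-\theta\|^2\le\Big(1+\sqrt{\gamma+s^{-1/2}}\Big)^2\,\frac{2s}n\,\big(\Lambda+e^{-s\gamma^2/48}\big).\tag{2.5}$$

*Step 2. Summation.* The smallest frequency in $B_s$ is $a_s=\pi(s^2-s+2)$, and $a_s\le\omega_j<a_{s+1}$ for $j\in B_s$. By Parseval's identity and (2.5), a block $s\le S$ contributes at most
$$c_s\,a_s^{2k}\,\frac{2s}n\big(\Lambda_s+e^{-s\gamma_s^2/48}\big)$$
to the risk of $\hat f_n^{(k)}$. Here $c_s$ depends only on $s$ and $k$, and $c_s\to1$ because $\gamma_s\to0$ and $a_{s+1}/a_s\to1$.

Fix $\varepsilon>0$. The exponentials decrease faster than any power of $s$, so their total contribution is $O(1/n)$. The same is true of the coefficient $j=0$ and, as $\Lambda_s\le1$, of the finitely many blocks with $c_s>1+\varepsilon$. Hence
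$$E_f\int_0^1(\hat f_n^{(k)}-f^{(k)})^2\le\frac{C(\varepsilon,k)}n+(1+\varepsilon)\sum_{s\le S}\frac{2s}na_s^{2k}\Lambda_s+\sum_{s>S}\sum_{j\in B_s}\omega_j^{2k}\theta_j^2.\tag{2.6}$$

By (2.2), $\Lambda_s\le\lambda^2+(1-\lambda)^2n\Theta_s$ for every $\lambda$. Take $\lambda=\ell(a_s/\Omega)$, so that $0\le1-\lambda\le(a_s/\Omega)^\beta$. Then
$$\frac{2s}na_s^{2k}\Lambda_s\le\frac{2s}na_s^{2k}\ell^2(a_s/\Omega)+\Omega^{-2\beta}\sum_{j\in B_s}\omega_j^{2\alpha}\theta_j^2 .$$
Since $\alpha\ge2$, we have $\Omega=O(n^{1/5})$. Thus, for large $n$, the blocks $s>S$ have $\omega_j\ge s^2>n^{1/5}\ln^2n\ge\Omega$, and so $\omega_j^{2k}\le\Omega^{-2\beta}\omega_j^{2\alpha}$ there. Substituting both bounds in (2.6) and using the Sobolev constraint, we get
$$R_k(\hat f_n^{(k)})\le\frac{C(\varepsilon,k)}n+(1+\varepsilon)\Big[\sum_{s\ge1}\frac{2s}na_s^{2k}\ell^2(a_s/\Omega)+Q\Omega^{-2\beta}\Big].$$

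Because $2s=(a_{s+1}-a_s)/\pi$, the last sum is $V$ times a Riemann sum for $\int_0^1x^{2k}\ell^2dx$, with nodes $a_s/\Omega$ and mesh $O(\Omega^{-1/2})$. By (1.2) and $\ell^2+\ell(1-\ell)=\ell$, the bracket equals $\rho_{n,k}(1+o(1))$. Finally, $1/n=o(\rho_{n,k})$ and $\varepsilon$ is arbitrary, so $R_k(\hat f_n^{(k)})\le\rho_{n,k}(1+o(1))$.

*Step 3. The lower bound.* Efromovich (1998) quotes this part from Tsybakov (1997). For completeness we prove it by Pinsker's method of Gaussian priors [see Chapter 3 of Tsybakov (2009)]. Fix $0<\delta<1$ and put
$$x_j=\omega_j/\Omega,\qquad A=\{j:\delta\le x_j\le1\},\qquad \tau_j^2=n^{-1}(x_j^{-\beta}-1),\quad j\in A,\tag{2.7}$$
with $\tau_j=0$ for $j\notin A$. Let the $\theta_j$ be independent $N(0,\tau_j^2)$, and let $T=\sum\omega_j^{2\alpha}\theta_j^2$. The points $x_j$ have spacing $2\pi/\Omega$, and each occurs twice. Since $\Omega^{2\beta}V$ does not depend on $n$, (1.2) gives
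$$ET=\sum_{j\in A}\omega_j^{2\alpha}\tau_j^2\ \longrightarrow\ \Omega^{2\beta}V\int_\delta^1x^{2k}\ell(1-\ell)\,dx<Q.\tag{2.8}$$
This sum has $O(\Omega)$ terms of size $O(1/\Omega)$, so $\operatorname{Var}T=2\sum(\omega_j^{2\alpha}\tau_j^2)^2\to0$. Thus $T$ converges in $L_2$ to a constant less than $Q$, and $E\{TI(T>Q)\}\to0$.

Equip $\mathbb R^A$ with the norm $|v|^2=\sum_{j\in A}\omega_j^{2k}v_j^2$. Given an estimate $g$, take its coefficients in the orthogonal system $\{\varphi_j^{(k)},\,j\in A\}$. Let $\bar\theta$ be their projection, in this norm, onto the convex set $\{v:\sum\omega_j^{2\alpha}v_j^2\le Q\}$. If $T\le Q$, then $|\bar\theta-\theta|^2\le\int(g-f^{(k)})^2$. If $T>Q$, then $|\bar\theta|^2$ and $|\theta|^2$ are both at most $(\delta\Omega)^{-2\beta}T$. The posterior variance of $\theta_j$, $j\in A$, is $n^{-1}\ell(x_j)$. Therefore
$$\begin{aligned}R_k(g)+4(\delta\Omega)^{-2\beta}E\{TI(T>Q)\}&\ge E|\bar\theta-\theta|^2\ge n^{-1}\sum_{j\in A}\omega_j^{2k}\ell(x_j)\\&=V\Big(\int_\delta^1x^{2k}\ell\,dx+o(1)\Big).\end{aligned}$$
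The second term on the left is $o(V)$ and does not involve $g$. Letting $n\to\infty$ and then $\delta\to0$, we obtain $\inf_gR_k(g)\ge\rho_{n,k}(1+o(1))$ from (1.2). Together with Step 2, this proves (2.1). $\square$

## 3. Sharp linear estimates lose the rate for lower derivatives.

Call $\tilde f_n=\sum\tilde\theta_j\varphi_j$ linear if $\tilde\theta_j=b_j+\sum_ic_{ji}\hat\theta_i$, where the coefficients are nonrandom and $\sum_ic_{ji}^2<\infty$ for each $j$. The coefficients may depend on $n$, $\alpha$ and $Q$, and derivatives of $\tilde f_n$ are taken termwise. Efromovich (1998) proved that such an estimate cannot be sharp for two orders of differentiation. His averaging over random signs gives more when it is also applied to a signal with a single frequency.

**THEOREM 3.1.** *Let $\alpha\ge2$, $0<Q<\infty$, and let $0\le k<r<\alpha$ with $k$ and $r$ integers. If linear estimates $\tilde f_n$ satisfy $R_r(\tilde f_n^{(r)})/\rho_{n,r}\to1$, then $R_k(\tilde f_n^{(k)})/\rho_{n,k}\to\infty$. In particular, they are not sharp minimax for both $f^{(k)}$ and $f^{(r)}$.*

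**PROOF.** Write $\lambda_j=c_{jj}$. Let $(\tau_j)$ be finitely supported with $\sum\omega_j^{2\alpha}\tau_j^2\le Q$, and average the risk over $\theta_j=\pm\tau_j$ with independent symmetric signs. All cross terms vanish. Dropping the nonnegative terms in $b_j^2$ and $c_{ji}^2$, $i\ne j$, leaves
$$R_m(\tilde f_n^{(m)})\ge\sum_{j\ge1}\omega_j^{2m}\big[n^{-1}\lambda_j^2+(1-\lambda_j)^2\tau_j^2\big],\qquad m\in\{k,r\}.\tag{3.1}$$

Define $\beta$, $\ell$, $\Omega$, $V$ and $x_j$ as before, but for the order $r$. Suppose that $R_k(\tilde f_n^{(k)})=O(\rho_{n,k})=O(\Omega^{-2(\alpha-k)})$ along a subsequence, and restrict $n$ to it. Apply (3.1) with $m=k$ and a single nonzero term $\tau_j^2=Q\omega_j^{-2\alpha}$. This gives $|1-\lambda_j|\le Cx_j^{\alpha-k}$ for all $j\ge1$, with $C$ independent of $n$ and $j$. As $\alpha-k>\beta$, there is a constant $0<c<1$ such that, whenever $0<x_j\le c$,
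$$|1-\lambda_j|\le x_j^\beta/2\qquad\text{and hence}\qquad|\lambda_j-\ell(x_j)|\ge x_j^\beta/2 .$$

Now apply (3.1) with $m=r$ and the sequence (2.7) for a fixed $\delta<c$. By (2.8), this sequence satisfies the constraint for large $n$. Identity (2.2) with $v=n\tau_j^2$ yields
$$\begin{aligned}R_r(\tilde f_n^{(r)})&\ge n^{-1}\sum_{j\in A}\omega_j^{2r}\big[\ell(x_j)+x_j^{-\beta}(\lambda_j-\ell(x_j))^2\big]\\&\ge V\Big(\int_\delta^1x^{2r}\ell\,dx+\frac14\int_\delta^cx^{2r+\beta}dx+o(1)\Big).\end{aligned}$$
For small $\delta$, the sum of the two integral terms exceeds $\int_0^1x^{2r}\ell\,dx=\rho_{n,r}/V$. This contradicts $R_r(\tilde f_n^{(r)})/\rho_{n,r}\to1$. $\square$
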